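# Sharp limits of pruning by smoothing $L_{1/2}$ regularization for three-layer tanh networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The batch gradient method with smoothing $L_{1/2}$ regularization was designed for pruning, but its convergence theorem does not say how much is pruned. We determine the worst case, up to absolute constants, over three-layer tanh networks of all sizes and all training sets with entries in $[-1,1]$. Let $\mu$ be the penalty coefficient per sample, assumed small, and say that a weight survives if its magnitude exceeds the smoothing parameter $a$. For $0\le a\le\mu^6$, the largest number of surviving weights has order $\mu^{-6}$ at stationary points, $\mu^{-14/3}$ at local minimizers and $\mu^{-8/3}$ at global minimizers. The sharp orders are also found for all $a\le1$. Without smoothing, the largest number of hidden nodes in a globally optimal network has order $\mu^{-16/15}$. For every $0<a\le\mu^2$ this order rises to $\mu^{-4/3}$, on examples whose input dimension depends on $a$.

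*Key words:* Feedforward neural networks, Smoothing $L_{1/2}$ regularization, Pruning, Lower bounds

## 1. Introduction

A common way to prune a feedforward network is to penalize its weights during training and then delete the small ones [1]. Wu et al. [2] used the $L_{1/2}$ penalty of Xu et al. [3] for this purpose, and smoothed it on an interval $[-a,a]$. They proved that the resulting batch gradient method (BGMSR) decreases the error and converges to a stationary point under suitable assumptions. Their evidence for pruning is numerical.

Our purpose is to find the strongest size-independent pruning guarantee that can be added to their theorem, and to construct examples showing that no stronger one holds.

The closest earlier results concern the linear model

$$\min_\beta\ \frac1{2J}\sum_{j=1}^J(O^j-\beta\cdot\xi^j)^2+\mu\sum_k|\beta_k|^{1/2}.\tag{1.1}$$

Chen, Xu and Ye [4] showed that the nonzero entries of a local minimizer are bounded away from zero, and used this gap to bound their number. Chen, Ge, Wang and Ye [5] gave penalty coefficients that enforce a prescribed sparsity. For bounded data, their bound allows $O(\mu^{-4/3})$ nonzero entries at a global minimizer of (1.1). For shallow ReLU networks, Pieper and Petrosyan [6] proved that nonconvex penalties give local minimizers of finite width. Nakhleh and Nowak [7] obtained sparsest interpolants from $\ell^p$ path penalties with small $p$. We know of no earlier sharp dependence on the penalty coefficient for the networks of [2].

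Table 1 summarizes our results. The upper bounds, apart from the exponent $16/15$, combine the gap argument of [4, 5] with estimates that hold at every stationary point, however large its error. The exponent $16/15$ needs a comparison that changes many nodes at once. Most of the work lies in the matching examples.

Table 1: Sharp worst-case orders for tanh networks with data in $[-1,1]$ and small $\mu$

| Surviving | Stationary points | Local minimizers | Global minimizers |
|---|---|---|---|
| Weights, $0\le a\le\mu^6$ | $\mu^{-6}$ | $\mu^{-14/3}$ | $\mu^{-8/3}$ |
| Hidden nodes, $a=0$ | $\mu^{-3/2}$ | $\mu^{-4/3}$ | $\mu^{-16/15}$ |
| Hidden nodes, $0<a\le\mu^2$ | $\mu^{-2}$ | $\mu^{-4/3}$ | $\mu^{-4/3}$ |

Section 2 recalls the method and defines the quantities to be estimated. Section 3 states the theorems, Section 4 describes the main examples, and Section 5 draws conclusions. The proofs are collected in the Appendix.

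## 2. Batch gradient method and pruning

### 2.1. Error function with smoothing $L_{1/2}$ regularization

The network has $p$ inputs, $q$ hidden nodes and one output. Hidden node $i$ has output weight $u_i$ and input weights $v_i=(v_{i1},\dots,v_{ip})$, and $W$ collects all the weights. For an input $\xi$, put

$$h_i=v_i\cdot\xi,\qquad z=\sum_{i=1}^qu_ig(h_i),\qquad y=g(z).$$

Let $\langle\cdot\rangle$ denote the mean over the training samples $(\xi^j,O^j)$, $1\le j\le J$. Repeated samples are allowed. As in [2], let $F=f^{1/2}$, where

$$f(t)=\begin{cases}|t|,&|t|\ge a,\\ -\dfrac{t^4}{8a^3}+\dfrac{3t^2}{4a}+\dfrac{3a}8,&|t|<a.\end{cases}$$

The case $a=0$ is the usual $L_{1/2}$ penalty. Dividing the error function of [2] by $J$ and subtracting a constant gives

$$E(W)=\tilde E(W)+\mu R(W),\qquad \tilde E=\tfrac12\langle(O-y)^2\rangle,\qquad R=\sum_w\big(F(w)-F(0)\big).\tag{2.1}$$

The sum runs over all weights, and $\mu=\lambda/J$ in terms of the coefficient $\lambda$ of [2]. For $a>0$, BGMSR is the iteration

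$$W^{n+1}=W^n-\eta\nabla E(W^n).\tag{2.2}$$

### 2.2. Surviving weights and nodes

A weight $w$ *survives* if $|w|>a$. A hidden node survives if its output weight does. When $a=0$, a point is called stationary if the partial derivatives of $E$ with respect to its nonzero weights vanish.

Let $N_{\rm st}$, $N_{\rm loc}$ and $N_{\rm gl}$ be the suprema of the number of surviving weights at stationary points, local minimizers and global minimizers. Here $\mu$ and $a$ are fixed, while $p$, $q$, $J$ and the training set vary subject to (A2) below. Define $H_{\rm st}$, $H_{\rm loc}$ and $H_{\rm gl}$ in the same way for hidden nodes. Global minimizers exist because $R$ is coercive.

## 3. Pruning results

We work under the following conditions.

(A1) $g=\tanh$.

(A2) $\xi^j\in[-1,1]^p$ and $O^j\in[-1,1]$ for all $j$.

(A3) $0\le a\le1$ and $0<\mu\le\mu_0$, where $\mu_0$ is a sufficiently small absolute constant.

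The letters $c,C$ denote positive absolute constants, and $X\asymp Y$ means $cY\le X\le CY$. We read $a^{-1/2}=\infty$ when $a=0$.

**Theorem 3.1.** Under (A1)–(A3),

(i) $N_{\rm st}\asymp\min\{\mu^{-6},\ \mu^{-3}a^{-1/2}\}$;

(ii) $N_{\rm loc}\asymp\min\{\mu^{-14/3},\ \mu^{-3}a^{-1/2}\}$;

(iii) $N_{\rm gl}\asymp\min\{\mu^{-8/3},\ \mu^{-1}a^{-1/2}\}$.

**Theorem 3.2.** Under (A1)–(A3),

(i) $H_{\rm st}\asymp\mu^{-3/2}$ if $a=0$, and $H_{\rm st}\asymp\mu^{-2}$ if $0<a\le\mu^2$;

(ii) $H_{\rm loc}\asymp\mu^{-4/3}$ if $0\le a\le\mu^2$;

(iii) $H_{\rm gl}\asymp\mu^{-16/15}$ if $a=0$, and $H_{\rm gl}\asymp\mu^{-4/3}$ if $0<a\le\mu^2$.

Moreover, the lower bounds in (iii) do not depend on the pruning rule:

(iv) On the examples proving (iii), any deletion of weights from a global minimizer that leaves fewer than $cH_{\rm gl}$ hidden nodes raises $\tilde E$ by at least a positive absolute constant.

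**Corollary 3.3.** Assume (A1)–(A3) and $a>0$. Fix a network, a training set and a bounded set of initial values, and let $\eta$ be sufficiently small in terms of these and of $\mu,a$.

(i) Every limit point of (2.2) has at most $C\mu^{-6}$ surviving weights.

(ii) For almost every initial value, the limit, if it exists, has at most $C\mu^{-14/3}$ surviving weights.

(iii) If $a\le\mu^{10/3}$, the order in (ii) is attained with two hidden nodes. For a suitable network and training set, BGMSR converges from a nonempty open set of initial values to a point at which all of the at least $c\mu^{-14/3}$ weights survive.

## 4. Examples

The three main constructions follow. Their parameters are chosen, and their properties proved, in the Appendix. Write $A=\operatorname{artanh}$.

### 4.1. Cancellation problem

In this example large hidden contributions cancel, so the output node stays unsaturated while the penalty is very large.

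By Lemma 6.2 below, the functions

$$x,\quad(1-x^2)A(x),\quad(1-x^2)A(2x),\quad(1-4x^2)A(x),\quad(1-4x^2)A(2x)\tag{4.1}$$

are linearly independent on $(0,1/4)$. Fix $x_1,\dots,x_5$ in this interval at which their evaluation matrix is invertible.

Let $p\ge4$ be a power of two, and let $e_1,\dots,e_p\in\{\pm1\}^p$ be the rows of a Hadamard matrix. Let $u,v>a$ and an integer $m$ satisfy $mu\ge1$ and $pv\ge4$. The network has $m$ hidden nodes with weights $(2u,ve_1)$ and $m$ with weights $(-u,ve_2)$. The inputs are

$$\xi=\frac{s_1e_1+s_2e_2}{pv}\pm\frac12e_l,\qquad l=3,\dots,p,\tag{4.2}$$

with both signs. They come in six types:

$$(s_1,s_2)=\big(A(x_j),A(2x_j)\big)\quad(j\le5),\qquad(s_1,s_2)=\Big(A\big(\tfrac1{4mu}\big),0\Big)\quad(j=6).$$

These inputs satisfy (A2). The two groups of nodes receive $h=s_1$ and $h=s_2$. Thus $z=0$ on the first five types and $z=1/2$ on the sixth. The target depends only on the type.

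### 4.2. Weak feature problem

This is the Bernoulli model used, for another purpose, in [8]. Let $p=n^2$ with an integer $n\ge10$, and let $0<\sigma\le1$. The target $O$ is a uniform sign, and

$$\xi=\sigma O\zeta,\tag{4.3}$$

where $\zeta_1,\dots,\zeta_p$ are signs with mean $\gamma=10/n$, independent of each other and of $O$. All probabilities are rational, so a finite training set realizes this distribution exactly.

### 4.3. Additive cubic problem

Let $x_1,\dots,x_m$ now be independent variables with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. Put

$$\psi(x)=x^3-\frac x3,\qquad S=\frac1{\sqrt m}\sum_{k=1}^m\psi(x_k),\qquad O=g(S).\tag{4.4}$$

The input consists of $K$ copies of each $\sigma x_k$, where $0<\sigma\le1$. Hence $h_i=\bar v_i\cdot x$, where $\bar v_{ik}$ is $\sigma$ times the sum of the $K$ corresponding weights. The distribution will be replaced by a finite training set at the end of the proof.

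Following the classical use of small weights to extract monomials [9], we fit this target with $m+1$ nodes. For $m^{-1/8}\le t\le1$, take

$$\begin{aligned}&u_k=-3t^{-3}m^{-1/2},&&h_k=tx_k\quad(k\le m),\\ &u_{m+1}=m,&&h_{m+1}=\frac bm\sum_kx_k,\qquad b=m^{-1/2}\big(3t^{-2}-\tfrac13\big).\end{aligned}\tag{4.5}$$

Each $\bar v_{ik}$ is spread equally over its $K$ copies. The first $m$ nodes supply the cubic terms, and the last node corrects the linear terms.

## 5. Conclusions

For tanh networks and bounded data, the limits of BGMSR obey pruning bounds that depend neither on the size of the network nor on the initial weights. The orders in Theorems 3.1 and 3.2 cannot be lowered. In particular, an attracting local minimizer can keep polynomially more weights than any global minimizer does. Arbitrarily slight smoothing also raises the worst-case number of nodes in an optimal network from order $\mu^{-16/15}$ to order $\mu^{-4/3}$.

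These are worst-case statements. They need not be sharp for a fixed $p$ or $J$, they do not describe standard random initialization, and they do not contradict the experiments in [2]. The upper bounds count the weights above $a$ and do not assert that the others can be deleted without loss. In the example separating $a>0$ from $a=0$, many small input weights act together, and $p$ grows as $a$ decreases.

## 6. Appendix

We write $\|\cdot\|$ for the Euclidean norm and $\|Y\|_2$ for the root mean square of $Y$. Put $\phi(t)=\min\{|t|^{1/2},a^{-3/2}t^2\}$, with $\phi(t)=|t|^{1/2}$ if $a=0$.

For $0<|t|\le a$ we have $3a/8\le f(t)\le a$ and $1/a\le f'(t)/t\le3/(2a)$. Also $f$ is 1-Lipschitz. Therefore

$$tF'(t)\asymp F(t)-F(0)\asymp\phi(t),\qquad F(t)-F(0)\le|t|^{1/2},\tag{6.1}$$

where $tF'(t)$ is read as $0$ at $t=0$. Any family of weights with $\sum\phi(w)\le C/\mu$ consequently satisfies

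$$\sum_{|w|>a}|w|^{1/2}\le\frac C\mu,\qquad\sum_{|w|>a}|w|\le\frac C{\mu^2},\qquad\sum_{|w|\le a}w^2\le\frac{Ca^{3/2}}\mu,\qquad\sum w^2\le\frac C{\mu^4}.\tag{6.2}$$

This applies to all the weights whenever $\mu R(W)\le1$. In particular it applies at a global minimizer, where $E(W)\le E(0)\le1/2$.

Set $\rho=(O-y)g'(z)$ and $\omega=g'(z)^2-(O-y)g''(z)$. Since $|tg'(t)|\le1/2$, we have $|\rho|\le2$, $|\rho z|\le1$ and $|\omega|\le3$. The stationarity equations are

$$\mu F'(u_i)=\langle\rho g(h_i)\rangle,\qquad\mu F'(v_{ik})=u_i\langle\rho g'(h_i)\xi_k\rangle.\tag{6.3}$$

Let dots denote derivatives along a straight line in weight space. Then

$$\ddot E=\langle\omega\dot z^2\rangle-\langle\rho\ddot z\rangle+\mu\sum_wF''(w)\dot w^2,\qquad\ddot z=\sum_i\big(2\dot u_ig'(h_i)\dot h_i+u_ig''(h_i)\dot h_i^2\big).\tag{6.4}$$

For $a=0$, only nonzero weights are varied in (6.3) and (6.4).

**Lemma 6.1.** The following hold at a stationary point.

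(a) The output weights satisfy (6.2). The sum of $|w|^{1/2}$ over all surviving weights is at most $C\mu^{-3}$.

(b) Surviving weights have magnitude at least $c\mu^6$. Surviving output weights have magnitude at least $c\mu^2$, and at least $c\mu$ if $a=0$.

(c) If $\partial^2E/\partial w^2\ge0$ for every surviving weight, then surviving weights have magnitude at least $c\mu^{10/3}$, and surviving output weights at least $c\mu^{2/3}$.

*Proof.* Multiply each equation (6.3) by its weight and sum. By (6.1),

$$\mu\sum_i\phi(u_i)\le C\langle\rho z\rangle\le C,\qquad\mu\sum_k\phi(v_{ik})\le Cu_i\langle\rho g'(h_i)h_i\rangle\le C|u_i|.\tag{6.5}$$

The first inequality gives (6.2) for the output weights. In particular $|u_i|\le C\mu^{-2}$ for all $i$.

By (6.3), a surviving $u_i$ satisfies $|u_i|^{1/2}\ge\mu/4$. A surviving $v_{ik}$ requires $u_i\ne0$ and satisfies

$$|v_{ik}|^{1/2}\ge\frac{\mu}{4|u_i|}\ge c\mu^3.$$

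Let $I$ be the set of nodes with a surviving input weight. For $i\in I$, the last display and (6.5) give $\mu^2/|u_i|\le C|u_i|$, so $|u_i|\ge c\mu$. If $a=0$ and $u_i\ne0$, then (6.3) forces $v_i\neq0$, so $i\in I$. This proves (b).

Next, (6.2) gives

$$\sum_{i\in I}|u_i|\le\sum_{|u_i|>a}|u_i|+\frac C\mu\sum_{|u_i|\le a}u_i^2\le C\mu^{-2}.$$

Summing the second inequality of (6.5) over $I$ proves (a).

Finally, $\partial^2\tilde E/\partial u_i^2\le3$ and $\partial^2\tilde E/\partial v_{ik}^2\le3u_i^2+2|u_i|\le C\mu^{-4}$. Since $F''(w)=-|w|^{-3/2}/4$ for $|w|>a$, (c) follows. ∎

**Lemma 6.2.** If polynomials $P_0,P_1,P_2,Q_1,Q_2$ satisfy

$$P_0(x)+P_1(x)A(x)+P_2(x)A(x)^2+Q_1(x)A(2x)+Q_2(x)A(2x)^2=0$$

on $(0,1/4)$, then they all vanish.

*Proof.* Continue the identity analytically $n$ times around $1/2$. With a suitable orientation, $A(2x)$ increases by $n\pi\mathrm i$ and $A(x)$ is unchanged. The resulting polynomial in $n$ vanishes identically, so $Q_2=Q_1=0$. Continuation around $1$ then gives $P_2=P_1=0$, and hence $P_0=0$. ∎

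**Lemma 6.3.** There is an absolute constant $\theta>0$ with the following property. If, in Section 4.1,

$$\mu m\sqrt u\le\theta,\qquad\mu p\sqrt v\le\theta u,\tag{6.6}$$

then targets in $[-1,1]$ can be chosen to make the given network stationary. If also $m=1$ and $\mu\le\theta u^2v^{3/2}$, the Hessian of $E$ there is positive definite.

*Proof.* Index the two groups by $i=1,2$, with $u_1=2u$ and $u_2=-u$. Let $\rho_j$ be the value of $\rho$ on type $j$. Averaging over the sign in (4.2) reduces (6.3) to the six equations

$$\langle\rho g(s_i)\rangle=\mu F'(u_i),\qquad\langle\rho g'(s_i)s_k\rangle=\delta_{ik}\frac{\mu p\sqrt v}{2u_i}\qquad(i,k=1,2).$$

Replace the equation for $g(s_2)$ by the combination of the first two with coefficients $mu_1,mu_2$. It reads

$$\rho_6/12=\langle\rho z\rangle=\tfrac12(1+\sqrt2)\mu m\sqrt u,$$

so $|\rho_6|\le C\theta$. In the other five equations, the coefficient matrix of $\rho_1,\dots,\rho_5$ is one sixth of the evaluation matrix of (4.1). Since $\mu/\sqrt u\le\mu m\sqrt u$, their solution satisfies $|\rho_j|\le C\theta$. The corresponding targets $g(z)+\rho/g'(z)$ lie in $[-1,1]$ for small $\theta$.

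Now let $m=1$, so $u\ge1$. Write an arbitrary direction as

$$\dot u_1=2u\tau_1,\qquad\dot u_2=-u\tau_1+\tau_2,\qquad\dot v_i=\frac{v(b_{i1}e_1+b_{i2}e_2)+n_i}u,\qquad n_i\perp e_1,e_2.$$

Put $\Lambda^2=\|\tau\|^2+\|b\|^2+\|n_1\|^2+\|n_2\|^2$. On the input (4.2),

$$u\dot h_i=b_{i1}s_1+b_{i2}s_2\pm\tfrac12n_i\cdot e_l,$$

$$\dot z=\tau_1z+\tau_2g(s_2)+2g'(s_1)u\dot h_1-g'(s_2)u\dot h_2.$$

Averaging over the sign splits $\langle\dot z^2\rangle$ into a part in $(\tau,b)$ and a part in $(n_1,n_2)$.

On the first five types, the $(\tau,b)$ part of $\dot z$ is the combination of the functions (4.1) with coefficients $(2\tau_2,2b_{11},2b_{12},-b_{21},-b_{22})$. On the sixth it is $\tau_1/2+O(\|b\|)$. Its mean square is therefore at least $c(\|\tau\|^2+\|b\|^2)$.

For $n\perp e_1,e_2$, the mean of $(n\cdot e_l)^2$ over $l\ge3$ is $p\|n\|^2/(p-2)$. Since the $x_j$ are distinct and positive, the second part is at least

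$$c\sum_{j\le5}\big\|2(1-x_j^2)n_1-(1-4x_j^2)n_2\big\|^2\ge c(\|n_1\|^2+\|n_2\|^2).$$

Hence $\langle\dot z^2\rangle\ge c\Lambda^2$. Also $\omega\ge1/2$ for small $\theta$, because $g'(1/2)^2>0.6$.

We have $|\dot u_i|\le2u\Lambda$ and $\langle\dot h_i^2\rangle\le C\Lambda^2/u^2$. So $\langle|\ddot z|\rangle\le C\Lambda^2$ and $|\langle\rho\ddot z\rangle|\le C\theta\Lambda^2$. The penalty term in (6.4) has magnitude at most

$$C\mu\big(\sqrt u+v^{-3/2}(pv^2+1)u^{-2}\big)\Lambda^2\le C\theta\Lambda^2.$$

Thus $\ddot E\ge(c-C\theta)\Lambda^2$, which is positive definite for small $\theta$. ∎

The next lemma uses integration by parts in the manner of Stein [10]. It shows that a bounded function of few linear forms is nearly uncorrelated with $S$. Let $\mathbb E$ denote expectation under the distribution of Section 4.3, and put

$$\chi(x)=\tfrac1{72}(1-x^2)(9x^2-1),\qquad X=(\chi(x_1),\dots,\chi(x_m)).$$

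**Lemma 6.4.** Let $Y$ be continuously differentiable on $[-1,1]^m$, with $|Y|\le1$. Let $\Pi$ be an orthogonal projection of rank $s$. Then

$$\mathbb E[SY]\le C\sqrt{s/m}+m^{-1/2}\,\mathbb E\big|X\cdot(I-\Pi)\nabla Y\big|.$$

*Proof.* Put $r(x)=4x/(1-x^2)$. The density vanishes at $\pm1$ and has logarithmic derivative $-r$. Hence $\mathbb E[\partial_kG]=\mathbb E[r(x_k)G]$ for every $C^1$ function $G$ on the cube.

Direct calculation gives $r\chi-\chi'=\psi$ and $\mathbb Er^2=10$. The odd functions $r$ and $\psi$ have mean zero. So does $\chi$, because $\mathbb Ex^2=1/7$ and $\mathbb Ex^4=1/21$. Integration by parts yields $\sqrt m\,\mathbb E[SY]=\mathbb E[X\cdot\nabla Y]$ and

$$\mathbb E[X\cdot\Pi\nabla Y]=\mathbb E\Big[Y\Big(\sum_k\Pi_{kk}\psi(x_k)+\sum_{k\ne l}\Pi_{kl}r(x_k)\chi(x_l)\Big)\Big].$$

In the inner bracket, terms with different sets of indices are orthogonal. Its mean square is therefore at most $C\sum_{k,l}\Pi_{kl}^2=Cs$. The Cauchy–Schwarz inequality completes the proof. ∎

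*Proof of (i) and (ii) of Theorem 3.1.* Divide the bound $C\mu^{-3}$ of Lemma 6.1(a) by the least possible value of $|w|^{1/2}$ for a surviving weight. This value is at least $\max\{a^{1/2},c\mu^3\}$ at stationary points, and at least $\max\{a^{1/2},c\mu^{5/3}\}$ at local minimizers. The upper bounds follow.

For the lower bounds, apply Lemma 6.3 with $m=1$ and $u=\theta^2\mu^{-2}$. For a large absolute constant $B$, take $v=2a+B\mu^6$ in (i) and $v=2a+B\mu^{10/3}$ in (ii). Let $p$ be the largest power of two not exceeding $\theta^3\mu^{-3}v^{-1/2}$.

Then (6.6) holds and $pv\ge\theta^3\sqrt B/2\ge4$. For small $\mu$ we also have $u>1$ and $p\ge4$. In (ii), $\theta u^2v^{3/2}\ge\theta^5B^{3/2}\mu\ge\mu$, so the point is a strict local minimizer. All $2p+2$ weights survive, and $p$ has the required order. ∎

*Proof of (iii) of Theorem 3.1.* The upper bound follows from (6.2) and Lemma 6.1(c).

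For the lower bound, use Section 4.2 with any $q\ge1$ and

$$u=(40\mu)^{-2},\qquad v=B(a+\mu^{10/3}),\qquad n=\big\lfloor(40\mu\sqrt v)^{-1/2}\big\rfloor,\qquad\sigma=\frac1{uvn}.$$

Take $B$ large and then $\mu$ small. Then $n\ge10$, $u\ge3$, and

$$\sigma\le C\mu^{5/2}v^{-3/4}\le CB^{-3/4}\le1.$$

Consider a single node with output weight $u$ and all input weights equal to $v$. Its penalty is at most $\mu(\sqrt u+p\sqrt v)\le1/20$. It gives $Oz=ug(T/u)$, where $T=n^{-1}\sum_k\zeta_k$ has mean $10$ and variance at most $1$. Outside an event of probability at most $1/49$ we have $T\ge3$, and there $Oz\ge3g(1)>2$. Hence

$$\tilde E\le\tfrac12\big(\tfrac4{49}+(1-g(2))^2\big)<\tfrac1{20}.$$

Every global minimizer $W$ thus has $E(W)\le1/10$.

Delete the input weights of $W$ that do not survive, and call the new output $y'$. The second moment matrix of $\zeta$ has norm at most $1+p\gamma^2=101$, and $g$ is 1-Lipschitz. By the Cauchy–Schwarz inequality and (6.2),

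$$\|y-y'\|_2\le C\sigma\Big(\sum_iu_i^2\Big)^{1/2}\Big(\sum_{|v_{ik}|\le a}v_{ik}^2\Big)^{1/2}\le C(a/v)^{3/4}\le\tfrac1{20}$$

for large $B$. So $\|O-y'\|_2\le5^{-1/2}+1/20<1/2$, which gives $\langle Oy'\rangle\ge1/2$.

Suppose that the surviving input weights use $s$ inputs. The network is odd in its input, so $Oy'$ is an odd function of the corresponding $s$ signs $\zeta_k$, bounded by $1$. It has mean zero for uniform signs. The law of these signs has density $\prod(1+\gamma\zeta_k)$ with respect to the uniform law. The Cauchy–Schwarz inequality now gives

$$\tfrac12\le\langle Oy'\rangle\le\big((1+\gamma^2)^s-1\big)^{1/2}.$$

Since $\gamma^2=100/p$, we obtain $s\ge cp\asymp\mu^{-1}(a+\mu^{10/3})^{-1/2}$. ∎

*Proof of (i) of Theorem 3.2.* Both upper bounds follow from Lemma 6.1(a), (b).

For $a=0$, apply Lemma 6.3 with $p=4$, $v=1$, $u=4\mu/\theta$ and $m=\lfloor\theta/(\mu\sqrt u)\rfloor$. Then $m\asymp\mu^{-3/2}$, and $mu\ge1$ for small $\mu$.

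For $0<a\le\mu^2$, take one sample with $K$ inputs, all equal to $\sigma$. Take $m=\lfloor1/(4u)\rfloor$ identical nodes with output weight $u=100\mu^2>a$ and all input weights equal to $v$. Put $\sigma=1/(Kv)$, so that $h_i=1$ and $0\le z\le1/4$. Equations (6.3) become

$$\rho g(1)=1/20,\qquad KvF'(v)=u\rho g'(1)/\mu.$$

The first determines a target in $[-1,1]$. By (6.1), for large $K$ the second has a solution $v\in(0,a)$ of order $K^{-1/2}$, with $a$ and $\mu$ fixed. Hence $\sigma\le1$ for large $K$, and $m\asymp\mu^{-2}$ nodes survive. ∎

*Proof of (ii) of Theorem 3.2.* The upper bound follows from Lemma 6.1(a), (c). For $a>0$, the lower bound follows from the example for (iii) below. Let $a=0$.

Put $u=B\mu^{2/3}$, $m=\lfloor1/(5u^2)\rfloor$ and $p=q=2m$. The constant $B$ will be taken large, and then $\mu$ small. Let $v_{ii}=1$ and let all other input weights vanish. Let $u_i=2u$ for $i\le m$ and $u_i=-u$ for $i>m$. Thus $h_i=\xi_i$ and $\sum u_i^2\le1$.

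By Lemma 6.2, we can fix $t_1,\dots,t_5\in(0,1/4)$ at which the functions

$$x,\quad(1-x^2)A(x),\quad(1-4x^2)A(2x),\quad x(1-x^2)A(x)^2,\quad x(1-4x^2)A(2x)^2$$

have an invertible evaluation matrix. Use seven classes of samples, made equally large by repetition.

- In class $j\le5$, let $\xi_i=A(t_j)$ for $i\le m$ and $\xi_i=A(2t_j)$ for $i>m$. Then $z=0$, and the target equals $\rho_j$, to be chosen below.
- In class 6, let $g(\xi_i)=14\mu F'(u_i)$. Then $|\xi_i|\le C\mu^{2/3}$ and $0\le z\le4B^{-3/2}\le1/4$. Choose the target so that $\rho=1/2$. It lies in $[0,1]$.
- Class 7 contains every $\xi\in\{\pm1\}^{2m}$, with target $y$. Thus $\rho=0$.

In every class $\omega\ge0$. For a small absolute constant $\kappa>0$, choose $\rho_1,\dots,\rho_5$ so that

$$\sum_{j\le5}\rho_jt_j=0,\qquad u_i\langle\rho g'(h_i)h_i\rangle=\frac\mu2,\qquad u_i\langle\rho g''(h_i)h_i^2\rangle=-\kappa u.\tag{6.7}$$

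There are two groups of nodes, so these are five equations. After division by $u_i$, their matrix is the evaluation matrix above, up to fixed nonzero row factors. Their solution satisfies $|\rho_j|\le C(\kappa+\mu^{1/3})\le1$. The first equation and class 6 give stationarity in the $u_i$. The second gives stationarity in the $v_{ii}$.

On class 7 we have $\dot z=\sum d_i\xi_i$, where $d_i=g(1)\dot u_i+u_ig'(1)\dot v_{ii}$. By the Paley–Zygmund inequality, $\dot z^2\ge\|d\|^2/2$ on at least $1/12$ of this class. By Chebyshev's inequality, $|z|>5$ on at most $1/25$ of it. Hence $\langle\omega\dot z^2\rangle\ge c\|d\|^2$. Equations (6.4) and (6.7) give

$$\ddot E\ge\sum_i\Big[(c-B^{-3/2})\dot u_i^2-\frac\mu u|\dot u_i\dot v_{ii}|+(\kappa u-Cu^2-\mu)\dot v_{ii}^2\Big].$$

Since $(\mu/u)^2=B^{-3}u$, this form is positive definite for large $B$ and small $\mu$.

Changing a zero weight to a small value $w$ costs $\mu|w|^{1/2}$, while $\tilde E$ is locally Lipschitz. The point is therefore a strict local minimizer with respect to all weights. It has $2m\asymp\mu^{-4/3}$ surviving nodes. ∎

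*Proof of (iii) and (iv) of Theorem 3.2.* For $a>0$ the upper bound follows from that in (ii). The rest of the proof has four steps.

*Step 1: the upper bound for $a=0$.* Let $W$ be a global minimizer. Define the cost of node $i$ by

$$\varepsilon_i=|u_i|^{1/2}+\sum_k|v_{ik}|^{1/2}.$$

Suppose that a set $I$ of $M=400$ surviving nodes has costs in $(\varepsilon/2,\varepsilon]$. Choose signs $s_i$ for $i\in I$, not all equal, and put

$$u_*=M\varepsilon^2,\qquad v_*=u_*^{-1}\sum_{i\in I}s_iu_iv_i.$$

Subadditivity of the square root gives $\sum_k|v_{*k}|^{1/2}\le\sqrt M\varepsilon$. So the node $(u_*,v_*)$ costs at most $2\sqrt M\varepsilon$.

Form two networks $W^\pm$ as follows. Multiply $u_i$ by $1\pm s_i$ for $i\in I$. Delete the nodes whose output weight becomes zero. Put the node $(\mp u_*,v_*)$ in one of the vacated places. Then $z$ changes to $z\pm D$, where

$$D=\sum_{i\in I}s_iu_ig(h_i)-u_*g(v_*\cdot\xi).$$

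The linear terms of $D$ cancel. We have $|g(t)-t|\le|t|^3/3$, $|u_i|\le\varepsilon^2$, $|h_i|\le\varepsilon^2$ and $|v_*\cdot\xi|\le M\varepsilon^2$. Hence $|D|\le M^4\varepsilon^8$.

Each node of $I$ is deleted in one network and has its output weight doubled in the other. Its two changes of cost add up to at most $-(2-\sqrt2)\varepsilon_i\le-\varepsilon/4$. Using $|\omega|\le3$, we get

$$0\le E(W^+)+E(W^-)-2E(W)\le3M^8\varepsilon^{16}+\mu\varepsilon\big(4\sqrt M-M/4\big)=3M^8\varepsilon^{16}-20\mu\varepsilon.$$

Thus $\varepsilon\ge c\mu^{1/15}$.

Every dyadic range of costs below this value therefore contains fewer than 400 surviving nodes. By Lemma 6.1(c), all surviving nodes cost at least $c\mu^{1/3}$, so only $O(\log(1/\mu))$ such ranges occur. Since $\sum\varepsilon_i\le1/(2\mu)$, the number of surviving nodes is at most

$$C\log(1/\mu)+C\mu^{-16/15}\le C\mu^{-16/15}.$$

*Step 2: a network with small error.* We turn to Section 4.3. In Steps 2 and 3, errors are computed under the continuous distribution.

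The moment $\mathbb ES^2$ is a fixed number in $(0,1)$, and $\mathbb ES^4\le C$. By the Paley–Zygmund inequality, $\mathbb E[Sg(S)]\ge\kappa$ for an absolute constant $\kappa\in(0,1)$. Put $\delta=\kappa^2/32$.

Node $k\le m$ of (4.5) contributes

$$m^{-1/2}\big(-3t^{-2}x_k+x_k^3+e(x_k)\big),$$

where $e$ is odd and $|e|\le Ct^2$. The last node contributes $b\sum x_k+O(m^{-2}|\sum x_k|^3)$, because $0\le b\le3$. Independence and $\mathbb E(\sum x_k)^6\le Cm^3$ yield

$$\|y-O\|_2\le\|z-S\|_2\le C(t^2+m^{-1/2})\le Ct^2.$$

For $a=0$, take $K=\sigma=1$ and $t=m^{-1/8}$. Then $R\le Cm\sqrt t+C\sqrt m\le Cm^{15/16}$. With $m=\lfloor c\mu^{-16/15}\rfloor$ and small $\mu$, we get $E\le\delta$.

For $0<a\le\mu^2$, make the following choices in order.

1. Fix an absolute constant $t$ so small that $\tilde E\le\delta/3$.
2. The output weights then contribute at most $Cm^{3/4}$ to $R$. Choose $m=\lfloor c\mu^{-4/3}\rfloor$ so that their penalty is at most $\delta/3$. For small $\mu$ we have $m^{-1/8}\le t$.
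3. Choose $K$ and $\sigma$ so that

$$\sigma^2K=B\mu a^{-3/2}m,\qquad\sigma\le\mu^2.\tag{6.8}$$

This is possible for any $B$ by taking $K$ large. The network (4.5) has $\sum\|\bar v_i\|^2\le Cm$. By (6.1), the penalty on its input weights is at most

$$\frac{C\mu a^{-3/2}m}{\sigma^2K}=\frac CB.$$

Fix the absolute constant $B$ so that this is at most $\delta/3$. Again $E\le\delta$.

*Step 3: every good network has many nodes.* Let $W$ satisfy $\mu R(W)\le1$ and $\tilde E(W)\le4\delta$. Then $\|y-O\|_2\le\kappa/2$, so $\mathbb E[Sy]\ge\kappa/2$.

Let $s$ be the number of surviving nodes, and let $\Pi$ project onto the span of their vectors $\bar v_i$. Regarding $y$ as a function of $x$, we have

$$(I-\Pi)\nabla y=g'(z)\sum_{|u_i|\le a}u_ig'(h_i)(I-\Pi)\bar v_i.$$

For $a=0$ this vanishes. For $a>0$, split the input weights into those that survive and those that do not. By (6.2) and (6.8),

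$$\Big(\sum_i\|\bar v_i\|^2\Big)^{1/2}\le C\sigma\mu^{-2}+C\big(\sigma^2Ka^{3/2}/\mu\big)^{1/2}\le C\sqrt m.$$

The entries of $X$ are independent, centered and bounded by $1$. So $\mathbb E|X\cdot d|\le\|d\|$ for every fixed vector $d$, and

$$m^{-1/2}\,\mathbb E\big|X\cdot(I-\Pi)\nabla y\big|\le m^{-1/2}\sum_{|u_i|\le a}|u_i|\,\|\bar v_i\|\le C\big(a^{3/2}/\mu\big)^{1/2}\le C\mu.$$

In both cases Lemma 6.4 gives $\kappa/2\le C\sqrt{s/m}+C\mu$. Hence $s\ge cm$ for small $\mu$.

*Step 4: a finite training set.* Fix any $q\ge m+1$. The set $\{W:\mu R(W)\le1\}$ is compact. The corresponding functions $(O-y)^2$ are therefore uniformly bounded and equicontinuous on the cube. Empirical measures that converge weakly to the distribution of $x$ approximate their means uniformly. Choose a finite training set that changes $\tilde E$ by at most $\delta$ on this compact set.

On this training set $\min E\le2\delta$, by Step 2. By Step 3, every $W$ with $\mu R\le1$ and training error $\tilde E\le3\delta$ has at least $cm$ surviving nodes. This applies to all global minimizers and proves (iii).

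Deleting weights does not increase $R$. A deletion that leaves fewer than $cm$ nodes must therefore raise $\tilde E$ from at most $2\delta$ to more than $3\delta$. Since $m\asymp H_{\rm gl}$, this proves (iv). ∎

*Proof of Corollary 3.3.* For $a>0$, $E$ is twice continuously differentiable. Choose $E_0$ so that the bounded open set $\Omega=\{E<E_0\}$ contains the initial values. Let $L\ge1$ bound the norms of $\nabla E$ and $\nabla^2E$ within distance $1$ of $\Omega$, and let $\eta<1/L$. As in [2], Taylor's formula gives

$$E(W^{n+1})\le E(W^n)-\tfrac\eta2\|\nabla E(W^n)\|^2.$$

Hence (2.2) maps $\Omega$ into itself, and all limit points are stationary. Theorem 3.1(i) gives (i).

We use the following theorem of Lee et al. [11]. For a $C^1$ self-map of a manifold with everywhere invertible derivative, the initial points that converge to a fixed point whose derivative has an eigenvalue of modulus greater than one form a null set. On $\Omega$ the derivative $I-\eta\nabla^2E$ is invertible. So, for almost every initial value, a limit has positive semidefinite Hessian. Lemma 6.1(a), (c) gives (ii).

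The example for Theorem 3.1(ii) has two hidden nodes and a positive definite Hessian. For small $\eta$, (2.2) is a contraction on a ball around it. This gives (iii). ∎
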